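# A Short Complexity Proof for the Exponential Kernel Function Based Interior-Point Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Bai and Ma proposed a primal-dual interior-point algorithm for semidefinite optimization based on the kernel function $e^t+e^{1/t}-2e$, and stated an $O(n\log\frac n\epsilon)$ iteration bound for large updates. We give a short, self-contained proof of this bound with their search direction, step size and stopping rules unchanged. As in their setting, the starting point is strictly feasible and lies in the prescribed neighborhood of the central path, the update and damping parameters are fixed, and the threshold is $O(n)$ and bounded away from zero. The idea is to measure progress by the logarithmic barrier instead of the barrier induced by the kernel. The matrix analysis then reduces to one trace and one determinant. Two examples show that the growth and descent estimates of the original analysis do not hold as stated.

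**Key words:** *semidefinite optimization, interior-point methods, kernel function, logarithmic barrier*

**Mathematics Subject Classification:** *90C22, 90C51*

## 1 Introduction

In semidefinite optimization (SDO) one minimizes a linear function of a positive semidefinite matrix subject to linear equations. Polynomial interior-point methods (IPMs) for this problem go back to Nesterov and Nemirovskii [7] and Alizadeh [1]. Many primal-dual IPMs are carried over from linear optimization (LO) by the scaling of Nesterov and Todd [8].

Peng, Roos and Terlaky [9] and Bai, El Ghami and Roos [2] developed IPMs in which a univariate kernel function determines both the search direction and the distance to the central path. Bai, Zhang and Ma [3] introduced the exponential kernel function
$$\psi(t)=e^t+e^{1/t}-2e,\qquad t>0,$$
for LO, and Zhang, Bai and Ma [10] extended the resulting algorithm to SDO. The main result of [10] is the iteration bound $O(n\log\frac n\epsilon)$ for large-update methods. The argument there follows the barrier function $\Psi$ induced by $\psi$. It relies on a singular value inequality, a matrix form of exponential convexity, and two results imported from [3]: a constrained maximization of $\Psi$ and a descent estimate based on self-concordance. We know of no other analysis of this algorithm.

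In this paper we prove the bound without any of these tools. We leave the algorithm as it is and follow the logarithmic barrier $\Phi$ instead of $\Psi$. The effect of a step on $\Phi$ is given by a trace and a determinant, and the kernel enters only through one scalar lemma. Theorem 3.4 gives an explicit bound for every threshold $\tau>0$, every update parameter $\theta\in(0,1)$ and every damping factor $\beta\in(0,1]$. It is $O(n\log\frac n\epsilon)$ when $\theta$ and $\beta$ are fixed and $\tau=O(n)$ is bounded away from zero.

Counting iterations by the decrease of $\Phi$ is the classical way to analyze long steps along the Newton direction. It was used by Jansen, Roos, Terlaky and Vial [4] for LO; see Jiang [5] and de Klerk [6] for SDO. We take this scheme from that literature, together with the standard use of the sum and the difference of the scaled directions. What we add is that the scheme also applies to the direction and step size of [10], which were not designed for $\Phi$.

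Section 2 fixes the search direction and proves the scalar lemma. Section 3 contains the algorithm and its analysis. Section 4, which is not needed for the proof, gives two examples concerning the estimates in [10]. Section 5 concludes.

We write $E$ for the identity matrix, $A\bullet B=\mathbf{Tr}(A^TB)$, and $\|\cdot\|$ for the Frobenius norm. For symmetric $A$, the notation $A\succeq0$ ($A\succ0$) means that $A$ is positive semidefinite (definite). A scalar function acts on a symmetric matrix through its eigenvalues.

## 2 Preliminaries

### 2.1 The search direction for SDO

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbf R^m$. The primal and dual problems are
$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},$$
$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$
A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$. For such a triple and $\mu>0$, the Nesterov–Todd scaling is
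$$D=\Big(X^{\frac12}\big(X^{\frac12}SX^{\frac12}\big)^{-\frac12}X^{\frac12}\Big)^{\frac12},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$
Thus $V\succ0$ and $V^2$ is similar to $XS/\mu$. Let $v_1,\dots,v_n$ be the eigenvalues of $V$, with smallest one $v_{\min}$. Put
$$d(t)=-\frac{\psi'(t)}{\sqrt{\psi''(t)}},\qquad d_i=d(v_i),\qquad D_V=d(V),\qquad \nu=\|D_V\|=\Big(\sum_{i=1}^n d_i^2\Big)^{\frac12}.$$
Since $\psi''>0$ and $\psi'(1)=0$, the sign of $d(t)$ is that of $1-t$.

With $\bar A_i=DA_iD/\sqrt\mu$, the search direction of [10] is defined by
$$\bar A_i\bullet D_X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=D_V,\tag{2.1}$$
$$\Delta X=\sqrt\mu\,DD_XD,\qquad \Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}.\tag{2.2}$$
In other words, $D_S$ is the orthogonal projection of $D_V$ onto the span of the $\bar A_i$, and $D_X$ is the complementary component. So the direction exists, is unique, preserves the linear constraints, and satisfies
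$$\mathbf{Tr}(D_XD_S)=0,\qquad \|D_X-D_S\|=\|D_X+D_S\|=\nu.\tag{2.3}$$

### 2.2 Kernel and barrier functions

The barrier function induced by $\psi$ and the logarithmic barrier function are
$$\Psi(V)=\sum_{i=1}^n\psi(v_i),\qquad \Phi(V)=\mathbf{Tr}(V^2)-n-\log\det(V^2).$$
Both are nonnegative and vanish only at $V=E$. We compare them by means of
$$p(t)=|t-t^{-1}|,\qquad p_i=p(v_i).$$

**Lemma 2.1.** *For $t>0$, writing $p=p(t)$ and $d=d(t)$, we have*
$$\sqrt2\,\sinh\frac p2\le|d|\le4\sinh\frac p2,\tag{2.4}$$
$$\tfrac12p^2\le\psi(t)\le6d^2.\tag{2.5}$$

*Proof.* All terms vanish at $t=1$, so let $t\ne1$. Put $k=\min\{t,t^{-1}\}$ and $z=e^{-p}$. Since $p=k^{-1}-k=2\sinh(\log k^{-1})\ge2\log k^{-1}$, we have $z\le k^2$. Hence
$$1-z\le1-k^2z\le1-z^2.\tag{2.6}$$
The formulas $t\psi'(t)=te^t-t^{-1}e^{1/t}$ and $t^2\psi''(t)=t^2e^t+(t^{-2}+2t^{-1})e^{1/t}$ give
$$t|\psi'(t)|=k^{-1}e^{1/k}(1-k^2z),\qquad t^2\psi''(t)=k^{-2}e^{1/k}h,$$
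where $h=1+k^4z+2k^3z$ if $t>1$, and $h=1+k^4z+2k$ if $t<1$. In both cases $1+3k^4z\le h\le1+3k$. As $4\sinh^2(p/2)=e^{1/k-k}(1-z)^2$, it follows from (2.6) that
$$\frac{e^k}{1+3k}\ \le\ \frac{d^2}{4\sinh^2(p/2)}=\frac{e^k}{h}\Big(\frac{1-k^2z}{1-z}\Big)^2\ \le\ \frac{e^k(1+z)^2}{1+3k^4z}.$$
The left side is at least $\frac12$, because $e^k\ge1+k$. If $k\le\frac12$, the right side is at most $\sqrt e\,(5/4)^2<4$. If $k\ge\frac12$, the Cauchy–Schwarz inequality $(1+z)^2\le(1+3k^4z)(1+\frac{z}{3k^4})$ bounds it by $e^k(1+\frac1{3k^2})$. This function of $k$ is convex, and its values $7\sqrt e/3$ and $4e/3$ at $k=\frac12$ and $k=1$ are below $4$. This proves (2.4).

The series $\psi(t)=\sum_{j\ge1}(t^j+t^{-j}-2)/j!$ has nonnegative terms, and the term $j=2$ is $p^2/2$. This is the lower bound in (2.5). For $t>1$ we have $p'(t)\ge1$, so (2.6) gives
$$\psi'(t)=e^{k+p}(1-k^2z)\le2e^k\sinh p\le2e\,p'(t)\sinh p.$$
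Integrating from $1$ yields $\psi(t)\le2e(\cosh p-1)=4e\sinh^2(p/2)$. Both sides are invariant under $t\mapsto t^{-1}$, so this holds for all $t>0$. By (2.4), $\psi(t)\le2ed^2\le6d^2$. □

## 3 Algorithm and Analysis

Figure 1 shows the algorithm of [10], with the step size chosen in Section 3.2 of that paper:
$$\alpha=\beta\alpha_0,\qquad \alpha_0=\min\Big\{\frac1{4+\sqrt2\,\nu},\ \frac{v_{\min}}\nu\Big\}.\tag{3.1}$$
The matrices $D$ and $V$ always refer to the current $X$, $S$ and $\mu$.

> **Input:** $\tau>0$, $\epsilon>0$, $0<\theta<1$, $0<\beta\le1$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$ at $\mu=1$.
>
> **while** $n\mu\ge\epsilon$ **do** (outer iteration)
>
> &emsp; $\mu:=(1-\theta)\mu$;
>
> &emsp; **while** $\Psi(V)>\tau$ **do** (inner iteration)
>
> &emsp;&emsp; compute $(\Delta X,\Delta y,\Delta S)$ from (2.1)–(2.2) and $\alpha$ from (3.1);
>
> &emsp;&emsp; $(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$.

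Figure 1: The primal-dual algorithm.

### 3.1 Growth behavior of the logarithmic barrier

An update of $\mu$ multiplies $V$ by $\gamma=1/\sqrt{1-\theta}$.

**Lemma 3.1.** *For $V\succ0$ and $\gamma\ge1$,*
$$\mathbf{Tr}(V^2)\le2(n+\Psi(V)),\qquad\Phi(V)\le2\Psi(V),\qquad \Phi(\gamma V)\le2\gamma^2(n+\Psi(V)).$$

*Proof.* By (2.5), $\mathbf{Tr}(V^2+V^{-2})=2n+\sum_ip_i^2\le2n+2\Psi(V)$. Since $-\log t^2\le t^{-2}-1$, we also have $\Phi(V)\le\mathbf{Tr}(V^2+V^{-2})-2n$, and hence $\Phi(\gamma V)\le\gamma^2\,\mathbf{Tr}(V^2+V^{-2})$. The three claims follow. □

### 3.2 Analysis of the step size

Consider an inner iteration, so that $V\ne E$ and $\nu>0$. Define
$$u=\min\{1,v_{\min}\},\qquad r=\frac{\alpha_0\nu}u,\qquad \sigma=\sum_{i=1}^np_i|d_i|=-\sum_{i=1}^n(v_i-v_i^{-1})d_i.$$
By (3.1), $\alpha_0\nu=\min\{\nu/(4+\sqrt2\nu),\,u\}$. Therefore
$$\frac\nu{4+\sqrt2\,\nu}\le r\le1.\tag{3.2}$$
We shall see that the first-order decrease of $\Phi$ is $\alpha\sigma$, and that the second-order error is controlled by $r^2$. The next lemma compares the two.

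**Lemma 3.2.** *We have $\alpha_0|d_i|\le p_i/2$ for all $i$, and $r^2\le\frac{17}{10}\alpha_0\sigma$.*

*Proof.* By (2.4),
$$|d_i|(1-p_i/2)\le|d_i|e^{-p_i/2}\le2(1-e^{-p_i})\le2p_i.$$
So $2|d_i|\le p_i(4+|d_i|)\le p_i/\alpha_0$, which is the first claim. Multiplying it by $|d_i|$ and summing gives $\alpha_0\nu^2\le\sigma/2$.

Let $p_j$ be the largest of the $p_i$, and put $a=p_j|d_j|$. Since $\sinh(x)/x$ increases for $x>0$, (2.4) gives $p_j|d_i|\le2\sqrt2\,p_i|d_j|$, and thus $p_j^2d_i^2\le2\sqrt2\,a\,p_i|d_i|$. Summing over $i\ne j$, we get
$$p_j^2\nu^2\le a^2+2\sqrt2\,a(\sigma-a)\le\sqrt2\,\sigma^2.$$
Finally, $u^{-1}-u\le p_j$ and $r\le1$, so
$$\frac{r^2}{\alpha_0}=\frac{\alpha_0\nu^2}{u^2}=\alpha_0\nu^2+r\nu\,(u^{-1}-u)\le\Big(\frac12+2^{1/4}\Big)\sigma\le\frac{17}{10}\sigma.\qquad\square$$

**Lemma 3.3.** *The new iterate $(X_+,y_+,S_+)$ is strictly feasible, and its scaled matrix $V_+$ satisfies*
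$$\Phi(V_+)\le\Phi(V)-\frac{\beta r^2}{204}.$$

*Proof.* Let $M=V+\frac\alpha2D_V$. Since $D_V$ is a function of $V$, the eigenvalues of $M$ are $m_i=v_i+\frac\alpha2d_i$. If $v_i\le1$, then $m_i\ge v_i$. If $v_i>1$, then Lemma 3.2 gives $\frac\alpha2|d_i|\le p_i/4\le v_i-1$, so $m_i\ge1$. In both cases $m_i\ge u$.

Put $K=\frac\alpha2M^{-\frac12}(D_X-D_S)M^{-\frac12}$. By (2.3) and (3.2), $\|K\|\le\alpha\nu/(2u)=\beta r/2\le\frac12$. Hence the matrices
$$V+\alpha D_X=M^{\frac12}(E+K)M^{\frac12},\qquad V+\alpha D_S=M^{\frac12}(E-K)M^{\frac12}$$
are positive definite. By (2.2) they are congruent to $X_+$ and $S_+$, which proves strict feasibility. Moreover, their product is similar to $X_+S_+/\mu$, and so to $V_+^2$. Using (2.3), we obtain
$$\mathbf{Tr}(V_+^2)=\mathbf{Tr}(V^2)+\alpha\sum_{i=1}^n v_id_i,\qquad \det(V_+^2)=\det(E-K^2)\prod_{i=1}^n m_i^2.$$
For $0\le x\le\frac14$ we have $-\log(1-x)\le\frac{x}{1-x}\le\frac43x$. Applied to the eigenvalues of $K^2$, this gives
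$$-\log\det(E-K^2)\le\tfrac43\|K\|^2\le\tfrac13\beta^2r^2.$$
Since $v_i,m_i\ge u$, Taylor's theorem gives
$$-\log m_i^2\le-\log v_i^2-\frac{\alpha d_i}{v_i}+\frac{\alpha^2d_i^2}{4u^2},$$
and the last terms sum to $\frac14\beta^2r^2$. Adding these estimates and using Lemma 3.2 and $\beta\le1$, we find
$$\Phi(V_+)-\Phi(V)\le-\beta\alpha_0\sigma+\frac7{12}\beta^2r^2\le-\Big(\frac{10}{17}-\frac7{12}\Big)\beta r^2=-\frac{\beta r^2}{204}.\qquad\square$$

### 3.3 Complexity bounds

**Theorem 3.4.** *Let $\tau>0$, $0<\theta<1$, $0<\beta\le1$ and $0<\epsilon<n$, and let the starting point be strictly feasible with $\Psi(V)\le\tau$ at $\mu=1$. Then all iterates of the algorithm in Figure 1 are strictly feasible, and the algorithm stops after at most*
$$\frac{c}{\beta}\left(\frac{4(n+\tau)}{1-\theta}+\log\Big(1+\frac1\tau\Big)\right)\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil$$
*inner iterations in total, where $c=6\cdot10^4$. The final duality gap satisfies $X\bullet S<2(1+\tau/n)\epsilon$.*

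*Proof.* Strict feasibility follows from Lemma 3.3. Put $F=\Phi(V)+\tau$, so that $F\ge\tau$ throughout. At the start of an inner iteration $\Psi(V)>\tau$, so Lemma 3.1 and (2.5) give $F\le3\Psi(V)\le18\nu^2$. By (3.2) and the Cauchy–Schwarz inequality,
$$\frac1{r^2}\le\Big(\sqrt2+\frac4\nu\Big)^2\le(2+288)\Big(1+\frac1{18\nu^2}\Big)\le290\Big(1+\frac1F\Big).$$
Let $F_+$ be the value of $F$ after the step. By concavity of the logarithm and Lemma 3.3,
$$(F+\log F)-(F_++\log F_+)\ge\Big(1+\frac1F\Big)(F-F_+)\ge\frac\beta{290\cdot204}\ge\frac\beta c.$$

Each outer iteration begins with $\Psi(V)\le\tau$. By Lemma 3.1, the value $\Phi_0$ of $\Phi$ just after the update of $\mu$ is at most $2(n+\tau)/(1-\theta)$. During the inner iterations that follow, $F+\log F$ cannot fall below $\tau+\log\tau$. Their number is therefore at most
$$\frac c\beta\Big(\Phi_0+\log\Big(1+\frac{\Phi_0}\tau\Big)\Big)\le\frac c\beta\Big(2\Phi_0+\log\Big(1+\frac1\tau\Big)\Big).$$
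Since $1-\theta<e^{-\theta}$, there are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ outer iterations. This proves the iteration bound.

At termination $n\mu<\epsilon$ and $\Psi(V)\le\tau$. Lemma 3.1 then gives $X\bullet S=\mu\mathbf{Tr}(V^2)\le2\mu(n+\tau)<2(1+\tau/n)\epsilon$. □

For fixed $\theta$ and $\beta$, for $\epsilon\le n/2$, and for $\tau=O(n)$ bounded away from zero, Theorem 3.4 gives the bound
$$O\Big(n\log\frac n\epsilon\Big)$$
stated in [10]. The lower bound on $\tau$ is implicit there, since [10] uses a constant $\eta>0$ such that $\nu\le\eta$ keeps the iterate in the $\tau$-neighborhood. Here it can be relaxed to $\log(1+1/\tau)=O(n)$.

## 4 Examples

We have not reproved the intermediate growth and descent estimates for $\Psi$ in [10], because they fail as stated.

**Example 4.1 (growth).** Theorem 3.3 of [10] asserts that $\Psi(\gamma V)\le n\psi\big(\varrho(\Psi(V)/n)/\gamma\big)$ for $\gamma\ge1$, where $\varrho$ is the inverse of $\psi$ on $(0,1]$. Fix $\gamma>1$ and take $V=\mathrm{diag}(t,1,\dots,1)$ with $t>1$ and $\psi(t)=n$. Then $e^t>n$, so $\Psi(\gamma V)>n^\gamma-2e$. The asserted bound is $n\psi(\varrho(1)/\gamma)=O(n)$, which is smaller for large $n$.

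**Example 4.2 (descent).** Inequality (3.9) of [10] asserts that the step (3.1) decreases $\Psi$ when $\nu>\frac14$. Fix $\beta\in(0,1)$, let $n$ be large, and take
$$\mu=1,\qquad X=S=V=\mathrm{diag}(v_1,2,\dots,2),\qquad e^{1/v_1}=n^{2/3}.$$
By (2.4), $d_1=O(n^{1/3})$. Hence $\nu=\Theta(\sqrt n)$ and $\alpha=\beta v_1/\nu$.

Let $J=\mathrm{diag}(1,0,\dots,0)$, and choose the data $m=1$, $A_1=D_V-\nu J$, $b_1=A_1\bullet X$ and $C=S$, with $y=0$. The matrices $\frac12(D_V\pm\nu J)$ are orthogonal to each other, so they are $D_X$ and $D_S$. The step replaces $v_1^2$ by $v_1^2(1-\beta^2/4+o(1))$. It therefore raises $\psi(v_1)$ from at most $n^{2/3}$ to $n^{\kappa+o(1)}$, where $\kappa=\frac23(1-\beta^2/4)^{-1/2}>\frac23$. The other terms of $\Psi$ change by $O(n\alpha)=O(\sqrt n)$ in total. So $\Psi$ increases, while $\Phi$ decreases by Lemma 3.3.

## 5 Concluding Remarks

The large-update bound stated in [10] holds for the algorithm and step size proposed there. It follows from the logarithmic barrier argument once the search direction has been compared with a hyperbolic sine. The proof uses the step size only through Lemma 3.3. Theorem 3.4 therefore remains valid for any strictly feasible step that decreases $\Phi$ at least as much, such as an exact line search on $\Phi$. We have made no attempt to optimize the constant $c$.
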